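# The Exact Communication Complexity of FedGDA-GT for Federated Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much communication is saved by the local steps of FedGDA-GT, the gradient-tracking descent ascent method of Sun and Wei. For heterogeneous strongly-convex-strongly-concave objectives with condition number $\kappa$, the known guarantee is $\mathcal O(\kappa^2\log(1/\epsilon))$ rounds for every number $K$ of local steps. We prove that the worst-case complexity with the best constant stepsize is
$$\Theta\big((\kappa^2/K+\kappa^{4/3})\log(1/\epsilon)\big).$$
Local steps therefore save a factor $\kappa^{2/3}$ under arbitrary heterogeneity, and no more. If the agents have second-order dissimilarity $\chi$, measured in units of the strong convexity parameter, the term $\kappa^{4/3}$ becomes $\min\{\chi^2,(\kappa\chi)^{2/3}\}$. We also locate the largest stable stepsize up to an absolute constant. Finally, we allow a server stepsize and show that the complexity becomes $\Theta(\kappa^{6/5}\log(1/\epsilon))$ for every $K\ge4$. The upper bounds are global and require only Lipschitz gradients. The lower bounds use two agents with quadratic objectives.

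## 1 Introduction

In federated minimax learning, several agents seek a saddle point of the average of their objectives while communicating with a server as rarely as possible. Local gradient descent ascent (GDA) with a constant stepsize generally stops at the wrong point. Sun and Wei [1] removed this bias by gradient tracking and proved that the resulting method, FedGDA-GT, converges linearly.

For heterogeneous agents, their contraction factor per round is $1-2(\eta\mu K-2\eta^2L^2K^2-\eta^4L^4K^4)$. Here $\eta$ is the stepsize, and $\mu$ and $L$ are the strong convexity and smoothness parameters. This factor is at best $1-\Theta(\kappa^{-2})$ with $\kappa=L/\mu$, which $K=1$ already achieves. Yet they prove a $K$-fold speedup for identical agents, and observe a large speedup for heterogeneous ones. This raises a question: how much of the speedup survives in the worst case?

We show that the full $K$-fold speedup survives until $K$ is of order $\kappa^{2/3}$, and then stops. Let $\tau=\eta KL$. A round gains a contraction of order $\tau/\kappa$, while heterogeneity perturbs it at order $\tau^3$. The third-order perturbation turns out to cancel across rounds, even for nonquadratic objectives. The fourth-order one does not, and the balance $\tau^4\approx\tau/\kappa$ gives $\kappa^{4/3}$ rounds.

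### 1.1 Related work

**Gradient tracking for minimax problems.** Besides [1], the closest work is that of Hou et al. [2]. Their method SCAFFOLD-S uses the same correction, with random synchronization and a server stepsize. Its guarantee under arbitrary heterogeneity is $\tilde{\mathcal O}(\kappa^2)$, obtained with local stepsize zero. SAGDA [3] combines the correction with a server stepsize for nonconvex-PL problems. To our knowledge, no $o(\kappa^2)$ bound under arbitrary heterogeneity was known for these iterations.

**Optimal distributed methods.** Other algorithms need only $\tilde{\mathcal O}(\kappa)$ rounds. Examples are distributed extragradient, a Catalyst outer loop around SCAFFOLD-S [2], and ProxSkip-GDA [4], which stores control variates between rounds. This order is optimal [5]. Under similarity the optimal order is $\chi$, attained with proximal subproblems [6]. We do not improve on those methods. Our lower bounds show that FedGDA-GT is polynomially slower than they are.

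**Corrected local steps for minimization.** The correction is that of SCAFFOLD [7] and FedLin [8]. For convex minimization, Tovmasyan et al. [9] recently proved tight bounds for SCAFFOLD that are linear in the dissimilarity. The dependence that we find for minimax problems is first quadratic and then has exponent $2/3$.

**Techniques.** Damping several GDA steps is the idea of Lookahead for games [10, 11]. Lemma 1 below is an analogue, for Lipschitz monotone operators, of Zarantonello's inequality for nonexpansive maps [12]. Our corrected distance is in the spirit of modified energies in numerical integration [13]. The passage from summability to exponential decay follows Datko [14].

### 1.2 Our Contributions

Our contributions are: (1) a global convergence theorem for FedGDA-GT with stepsizes polynomially larger than those of [1] [see Section 3.1]; (2) a matching instability theorem, which determines the complexity in $K$, $\kappa$ and $\chi$ simultaneously [see Section 3.2]; (3) matching bounds when the server stepsize is also tuned [see Section 4]. The table omits logarithmic factors.

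| Setting | Bound from [1] | This paper |
|---|---|---|
| Arbitrary heterogeneity | $\mathcal O(\kappa^2)$ | $\Theta(\kappa^2/K+\kappa^{4/3})$ |
| $\sqrt\kappa\le\chi\le\kappa$ | $\mathcal O(\kappa^2)$ | $\Theta(\kappa^2/K+(\kappa\chi)^{2/3})$ |
| $1\ll\chi\le\sqrt\kappa$ | $\mathcal O(\kappa^2)$ | $\Theta(\kappa^2/K+\chi^2)$ |
| Arbitrary heterogeneity, server stepsize, $K\ge4$ | $\mathcal O(\kappa^2)$ | $\Theta(\kappa^{6/5})$ |

**Notations.** We write $z=(x,y)$, use Euclidean norms, and denote the imaginary unit by $\mathrm i$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. The relation $A\lesssim B$ means $A\le CB$, and $\mathcal O(B)$ denotes a quantity of norm at most $CB$.

## 2 Problem Setup

The $m$ agents solve
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1m\sum_{i=1}^mf_i(x,y),\qquad \mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^p\times\mathbb R^q.$$
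Set $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1m\sum_iF_i$.

**Assumption 1.** Each $f_i$ is differentiable on $\mathbb R^{p+q}$, $\mu$-strongly convex in $x$, and $\mu$-strongly concave in $y$.

**Assumption 2.** Each $F_i$ is $L$-Lipschitz.

These assumptions make each $F_i$ $\mu$-strongly monotone (see the appendix of [1]). Hence $F$ has a unique zero $z^*$.

**Assumption 3.** The set $\mathcal Z$ is closed and convex, and $z^*\in\mathcal Z$.

The convergence proof in [1] likewise uses that $F$ vanishes at the solution.

**Assumption 4.** For some $\delta\in[\mu,L]$ and all $z,z'$,
$$\frac1m\sum_{i=1}^m\|(F_i-F)(z)-(F_i-F)(z')\|^2\le\delta^2\|z-z'\|^2.$$

Assumption 4 always holds with $\delta=L$, because a variance is at most a second moment. We put $\kappa=L/\mu$ and $\chi=\delta/\mu$.

Starting from $z^0\in\mathcal Z$, round $t$ computes
$$\begin{aligned}
z_{i,0}&=z^t,\qquad z_{i,k+1}=z_{i,k}-\eta\big(F_i(z_{i,k})-F_i(z^t)+F(z^t)\big),\quad 0\le k<K,\\
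z^{t+1}&=\mathrm{Proj}_{\mathcal Z}\Big((1-\beta)z^t+\frac\beta m\sum_{i=1}^mz_{i,K}\Big).
\end{aligned}\tag{1}$$
FedGDA-GT is the case $\beta=1$. A round uses two exchanges with the server.

**Definition 1.** Given $\mu,L,\delta$ and $K$, the complexity $N(\epsilon)$ of FedGDA-GT is the least $n$ for which some $\eta>0$ guarantees $\|z^n-z^*\|^2\le\epsilon\|z^0-z^*\|^2$ on all instances satisfying Assumptions 1–4, from all initial points.

## 3 The communication complexity of FedGDA-GT

In this section $\beta=1$. Define
$$\Gamma=\max\Big\{\frac{\mu}{\delta^2},\Big(\frac{\mu}{\delta^2L^2}\Big)^{1/3}\Big\},\qquad \eta_*=\min\Big\{\frac\mu{L^2},\frac\Gamma K\Big\}.$$
Then
$$\frac1{\mu K\eta_*}=\max\Big\{\frac{\kappa^2}K,\ \min\{\chi^2,(\kappa\chi)^{2/3}\}\Big\}.\tag{2}$$

### 3.1 Convergence guarantees

We first state the inequality that replaces any assumption on higher derivatives. It says that a monotone operator is nearly affine on a segment where its monotonicity inequality is nearly tight.

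**Lemma 1.** *Let $\mathbf F$ be monotone and $L$-Lipschitz on a Euclidean space, and put $B(w,w')=\langle\mathbf F(w)-\mathbf F(w'),w-w'\rangle$. For all $\lambda\in[0,1]$,*
$$\big\|\mathbf F((1-\lambda)w+\lambda w')-(1-\lambda)\mathbf F(w)-\lambda\mathbf F(w')\big\|^2\le L\,B(w,w').$$

Our main convergence result is the following.

**Theorem 1.** *There are absolute constants $c,C$ such that, under Assumptions 1–4, for every $K\ge1$ and $0<\eta\le c\eta_*$,*
$$\|z^t-z^*\|^2\le C\exp(-c\,\eta K\mu t)\,\|z^0-z^*\|^2\qquad\text{for all }t\ge0.$$

The proof, in Appendices A and B, adds to $\|z^t-z^*\|^2$ a multiple of the squared error of the tracking corrections. For quadratic objectives this cancels the third-order effect of heterogeneity. In general a remainder is left, which Lemma 1 bounds by monotonicity gaps between iterates five rounds apart. The same gaps make $\|z^{t+5}-z^t\|^2$ decrease, so their sum is small.

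### 3.2 Instability and the exact complexity

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose $\chi\ge C_0$, $K\ge1$ and $\eta\ge C_0\eta_*$. Then there is an unconstrained quadratic instance satisfying Assumptions 1–4, with $m=2$ and $p=q\le2$, and a point $z^0\ne z^*$, such that $\|z^t-z^*\|=\rho^t\|z^0-z^*\|$ for some $\rho>1$.*

Thus $\eta_*$ is the stability threshold up to a constant factor. Combining the two theorems answers our question.

**Corollary 1.** *For $C_0\le\chi\le\kappa$, $K\ge1$ and $0<\epsilon\le1/2$,*
$$N(\epsilon)=\Theta\Big(\Big(\frac{\kappa^2}K+\min\{\chi^2,(\kappa\chi)^{2/3}\}\Big)\log\frac1\epsilon\Big),$$
*with absolute implied constants.*

Without any similarity, $K=\lceil\kappa^{2/3}\rceil$ gives $\mathcal O(\kappa^{4/3}\log(1/\epsilon))$ rounds. Each agent then evaluates $\mathcal O(\kappa^2\log(1/\epsilon))$ gradients, the same order as for $K=1$. The proofs of Theorem 2 and Corollary 1 are in Appendix C.

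## 4 The effect of a server stepsize

We now let $\beta$ vary, which gives the exact-gradient, full-participation form of Option II in [3]. In this section $\mathcal Z=\mathbb R^{p+q}$ and $\delta=L$.

**Theorem 3.** *There are absolute constants $c,C$ such that, under Assumptions 1 and 2, iteration (1) with $\beta=1/2$, $K\ge4$ and $0<\eta KL\le c\kappa^{-1/5}$ satisfies*
$$\|z^t-z^*\|^2\le C\kappa^{1/5}\exp(-c\,\eta K\mu t)\,\|z^0-z^*\|^2\qquad\text{for all }t\ge0.$$

No other server stepsize improves the exponent.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $\kappa$. For every $K\ge4$, $0<\eta\le1/L$ and $\beta>0$, there is a quadratic instance satisfying Assumptions 1 and 2, with $m=2$ and $p=q\le2$, and a point $z^0\ne z^*$, such that*
$$\|z^t-z^*\|\ge(1-C\kappa^{-6/5})^t\,\|z^0-z^*\|\qquad\text{for all }t\ge0.$$

For $K\ge4$ and $\epsilon\le1/\kappa$, the complexity with the best $\eta\le1/L$ and $\beta>0$ is therefore $\Theta(\kappa^{6/5}\log(1/\epsilon))$.

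The intuition is as follows. Heterogeneity turns the averaged direction outward by an angle of order $\tau^3$. On a mode that rotates by an angle $\omega$ per round, this causes growth of order $\tau^3\omega$, while damping contributes contraction of order $\omega^2$. The worst mode has $\omega\approx\tau^3$ and grows at rate $\tau^6$, which must be balanced against $\tau/\kappa$.

## 5 Conclusion

We determined the stability threshold and the communication complexity of FedGDA-GT up to absolute constants. Under arbitrary heterogeneity, local steps lower the exponent of $\kappa$ from $2$ to $4/3$, and a server stepsize lowers it to $6/5$. In both cases, quadratic objectives are as hard as general smooth ones. Our results concern constant stepsizes shared by the two players, exact gradients, and solutions at which $F$ vanishes.

## Appendix A Technical Lemmas

### A.1 Proof of Lemma 1

Put $w_\lambda=(1-\lambda)w+\lambda w'$, $\bar F=(1-\lambda)\mathbf F(w)+\lambda\mathbf F(w')$ and $e=\mathbf F(w_\lambda)-\bar F$. For every $u$, monotonicity and expansion give
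$$0\le(1-\lambda)B(u,w)+\lambda B(u,w')=\langle\mathbf F(u)-\bar F,u-w_\lambda\rangle+\lambda(1-\lambda)B(w,w').$$
Take $u=w_\lambda-e/(2L)$. The inner product is at most
$$\langle e,u-w_\lambda\rangle+L\|u-w_\lambda\|^2=-\|e\|^2/(4L).$$
Hence $\|e\|^2\le4\lambda(1-\lambda)LB(w,w')\le LB(w,w')$. ∎

### A.2 Analysis of one round

Translate so that $z^*=0$. Replacing each $F_i$ by $F_i-F_i(0)$ changes neither $F$, nor the assumptions, nor iteration (1). We may thus assume $F_i(0)=0$. Write
$$\gamma=\eta K,\qquad\tau=\gamma L.$$

Give $(\mathbb R^{p+q})^m$ the inner product $\frac1m\sum_i\langle w_i,w_i'\rangle$, and identify $z$ with the consensus vector $(z,\dots,z)$. Let $P$ be averaging, which is the orthogonal projection onto consensus vectors, and let $Q=I-P$.

The operator $\mathbf F(w)=(F_i(w_i))_i$ is $\mu$-strongly monotone and $L$-Lipschitz. Let $B$ be its gap, as in Lemma 1. For consensus $z$ we have $P\mathbf F(z)=F(z)$, and $G(z):=Q\mathbf F(z)$ is $\delta$-Lipschitz. The local iterates from $z$ are
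$$w_0=z,\qquad w_{k+1}=w_k-\eta h_k,\qquad h_k=\mathbf F(w_k)-G(z)=F(z)+D_k,$$
where $D_k=\mathbf F(w_k)-\mathbf F(z)$. Define $\Phi_\beta(z)=(1-\beta)z+\beta Pw_K$ and
$$U(z)=\eta\sum_{k<K}Qw_k=-\eta^2\sum_{k<K}\sum_{j<k}QD_j.\tag{3}$$
For two starting points $z,z'$, the symbol $\Delta$ denotes the difference of corresponding quantities.

**Lemma 2.** *For $0<\beta\le1$,*
$$\|\Delta\Phi_\beta\|^2\le\|\Delta z\|^2-2\beta\eta\sum_{k<K}B(w_k,w_k')+2\beta\langle\Delta G,\Delta U\rangle+\beta J,$$
*where $J=\eta^2\sum_{k<K}\|\Delta h_k\|^2-(1-\beta)\|\eta\sum_{k<K}P\Delta h_k\|^2$.*

*Proof.* Since $\Delta G$ lies in the range of $Q$,
$$\|\Delta w_{k+1}\|^2=\|\Delta w_k\|^2-2\eta B(w_k,w_k')+2\eta\langle\Delta G,Q\Delta w_k\rangle+\eta^2\|\Delta h_k\|^2.$$
Sum over $k$ and use $\|P\Delta w_K\|\le\|\Delta w_K\|$. Insert the result into
$$\|\Delta\Phi_\beta\|^2=(1-\beta)\|\Delta z\|^2+\beta\|P\Delta w_K\|^2-\beta(1-\beta)\|\Delta z-P\Delta w_K\|^2.\qquad∎$$

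**Lemma 3.** *Let $\tau\le1/2$ and $v=\gamma\|F(z)\|$. For $0\le k\le K$,*
$$\|w_k-z\|\le2v,\qquad\|D_k\|\le2\tau\|F(z)\|,\qquad\|w_k-z+k\eta F(z)\|\le2\tau v,$$
$$\|Qw_k\|\le4\gamma\delta v,\qquad\|\Delta h_k\|\le4L\|\Delta z\|.$$

*Proof.* If $\|w_j-z\|\le2v$, then $\|D_j\|\le2\tau\|F(z)\|$ and $\|h_j\|\le2\|F(z)\|$. Induction gives the first two bounds, and summing the second gives the third.

Next, $\|QD_j\|\le L\|Qw_j\|+\delta\|Pw_j-z\|$. Thus $M=\max_k\|Qw_k\|$ satisfies $M\le\tau M+2\gamma\delta v$, which gives the fourth bound.

Finally, $\|\Delta w_j\|\le3\|\Delta z\|$ implies $\|\Delta h_j\|\le4L\|\Delta z\|$. If this holds for all $j<k$, then $\|\Delta w_k\|\le(1+4\tau)\|\Delta z\|\le3\|\Delta z\|$. Induction gives the last bound. ∎

### A.3 Cancellation across rounds

In the rest of Appendix A, $\tau$ is below a sufficiently small absolute constant. We treat two settings together.

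- **(I)** $\beta=1$ and $\eta\le\mu/(32L^2)$. Put $S=Q$.
- **(II)** $\beta=1/2$, $K\ge4$, $\delta=L$ and $\mathcal Z=\mathbb R^{p+q}$. Put $S=I$.

In both settings $QS=Q$, and $S\mathbf F$ is $\delta$-Lipschitz on consensus vectors. We write $\mathbb 1_{\rm I}$ and $\mathbb 1_{\rm II}$ for the indicators of the settings.

A superscript $t$ refers to the round started at $z^t$. Put
$$v_t=\gamma\|F(z^t)\|\le\tau\|z^t\|,\qquad r_t=\|\Phi_\beta(z^t)-z^{t+1}\|.$$
Since $z^t\in\mathcal Z$, Lemma 3 gives $r_t\le2v_t$ and $\|z^{t+1}-z^t\|\le2v_t$. Consequently, $v_t$ and $\|z^t\|$ change by at most a factor of two per round, in either direction. We use this without further comment.

Define
$$b_s=\min_{0\le k<K}B(w_k^s,w_k^{s+5}),\qquad \rho_s=\tau v_s+\sum_{j=s}^{s+4}r_j,\qquad e_s=\sqrt{Lb_s}+\delta\rho_s.$$
Since $\|w_k^s-w_k^{s+5}\|\lesssim v_s$, we always have
$$e_s\lesssim Lv_s.\tag{4}$$

**Lemma 4.** *Let $\theta=\eta^2(K-1)(K-2)/6$. For $t\ge2$ and $0\le k\le K$,*
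$$\|S(D_k^{t+1}-D_k^t)\|\lesssim e_{t-2},\tag{5}$$
$$\|\beta U^t+\theta(G^{t+1}-G^t)\|\lesssim\gamma^2e_{t-2}.\tag{6}$$

*Proof.* Put $s=t-2$ and $\ell(\xi)=z^s-\xi\gamma F(z^s)$. Say that $w$ is *near* $\xi\in\mathbb R$ if
$$\|Pw-\ell(\xi)\|\lesssim\rho_s\quad\text{and}\quad L\|Qw\|\lesssim\delta\rho_s.$$
This relation is preserved by convex combinations of pairs $(w,\xi)$. It also implies
$$\|S\mathbf F(w)-S\mathbf F(\ell(\xi))\|\le L\|Qw\|+\delta\|Pw-\ell(\xi)\|\lesssim\delta\rho_s.\tag{7}$$

For $s\le j\le s+5$ we have $\gamma\|F(z^j)-F(z^s)\|\lesssim\tau v_s$. Lemma 3 then gives $z^{j+1}=z^j-\beta\gamma F(z^s)+\mathcal O(\rho_s)$ for $s\le j\le s+4$. Applying Lemma 3 again, $w_k^j$ is near
$$\xi_{j,k}=(j-s)\beta+k/K\qquad(s\le j\le s+5).$$

Let $k_*$ attain the minimum defining $b_s$. The points $w_{k_*}^s$ and $w_{k_*}^{s+5}$ are near the endpoints of $[k_*/K,\ k_*/K+5\beta]$. Since $\beta\ge1/2$, this interval contains $[2\beta,3\beta+1]$. Hence it contains $\xi_{j,k}$ for $j\in\{t,t+1\}$.

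For such $(j,k)$, take the convex combination of $w_{k_*}^s$ and $w_{k_*}^{s+5}$ with weight $(\xi_{j,k}-k_*/K)/(5\beta)$ on the second point. Both this combination and $w_k^j$ are near $\xi_{j,k}$. By (7) and Lemma 1, there are vectors $\sigma_0,\sigma$, independent of $j$ and $k$, with
$$S\mathbf F(w_k^j)=\sigma_0+\xi_{j,k}\,\sigma+\mathcal O(e_s),\qquad j\in\{t,t+1\}.$$
It follows that
$$SD_k^j=\frac kK\sigma+\mathcal O(e_s),\qquad G^{t+1}-G^t=\beta Q\sigma+\mathcal O(e_s).$$
The first relation gives (5). Since $\eta^2\sum_{k<K}\sum_{j<k}j/K=\theta$, it also gives $U^t=-\theta Q\sigma+\mathcal O(\gamma^2e_s)$ by (3). Together with the second relation, this proves (6). ∎

Fix a horizon $n\ge2$ and set
$$\mathcal D=\sum_{t=0}^n\|z^t\|^2,\qquad\mathcal V=\sum_{t=0}^nv_t^2,\qquad\mathcal R=\sum_{t=0}^nr_t^2,\qquad\mathcal E=\sum_{t=0}^ne_t^2.$$

**Lemma 5.** *In both settings,*
$$\mathcal E\lesssim\frac L\gamma v_0^2+L^2v_n^2+\delta^2\tau^2\mathcal V+\delta^2\mathcal R+\mathbb 1_{\rm I}\,\eta L^3\mathcal V.\tag{8}$$

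*Proof.* For $s\ge2$, put $A_s=\|z^{s+5}-z^s\|^2\lesssim v_s^2$ and $\bar e_s=\sum_{j=s-2}^{s+2}e_j$. We apply Lemma 2 to $z^{s+5}$ and $z^s$. Five applications of (5) give $\|S\Delta D_k\|\lesssim\bar e_s$, so $\|\Delta U\|\lesssim\gamma^2\bar e_s$ by (3). Also $\|\Delta G\|\lesssim\delta v_s$.

In setting (I), Lemma 3 gives $J\lesssim\eta\gamma L^2v_s^2$.

In setting (II), $\Delta h_k=\Delta F+\mathcal O(\bar e_s)$. With $\bar h=\frac1K\sum_kP\Delta h_k$, this gives $\Delta h_k=\bar h+\mathcal O(\bar e_s)$. Since $K\ge4$,
$$J\le\frac{\gamma^2}K\big(2\|\bar h\|^2+C\bar e_s^2\big)-\frac{\gamma^2}2\|\bar h\|^2\le C\gamma^2\bar e_s^2.$$

Projection is nonexpansive and $2\beta\ge1$. Multiplying the inequality of Lemma 2 by $L/\gamma$ therefore yields
$$Lb_s\le\frac L\gamma(A_s-A_{s+1})+C\big(\delta\tau v_s\bar e_s+\tau\bar e_s^2+\mathbb 1_{\rm I}\,\eta L^3v_s^2\big).\tag{9}$$

Let $\mathcal E'=\mathcal E+L^2v_n^2$. By (4), we have $\sum_{s=2}^n\bar e_s^2\lesssim\mathcal E'$ and $e_0^2+e_1^2\lesssim(L/\gamma)v_0^2$. Moreover, $\sum_{s=0}^n\rho_s^2\lesssim\tau^2\mathcal V+\mathcal R+v_n^2$. Sum (9) over $2\le s\le n$, and denote the right side of (8) by $Y$. We obtain
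$$\mathcal E'\lesssim Y+\delta\tau\sqrt{\mathcal V\mathcal E'}+\tau\mathcal E'.$$
Young's inequality and the smallness of $\tau$ give $\mathcal E'\lesssim Y$. ∎

**Lemma 6.** *Let $\Lambda=\gamma^3\delta^2/\mu$. In both settings,*
$$\|z^n\|^2+\gamma\mu\mathcal D+\mathcal R+\mathbb 1_{\rm II}\mathcal V\lesssim\|z^0\|^2+\gamma^2\delta^2\mathcal V+\Lambda\mathcal E.\tag{10}$$

*Proof.* Apply Lemma 2 to $z^t$ and $0$. All quantities of the round started at $0$ vanish. Since $0\in\mathcal Z$,
$$\|z^{t+1}\|^2+r_t^2\le\|\Phi_\beta(z^t)\|^2.$$
By Lemma 3, $B(w_k^t,0)\ge\mu\|w_k^t\|^2\ge\mu\|z^t\|^2/4$. The same lemma bounds $J$:
$$\text{(I)}\quad J\le4\eta\gamma L^2\|z^t\|^2\le\frac{\gamma\mu}8\|z^t\|^2,$$
$$\text{(II)}\quad J\le\Big(\frac{(1+2\tau)^2}4-\frac{(1-2\tau)^2}2\Big)v_t^2\le-\frac{v_t^2}8.$$
For $t\ge2$, (6) gives the main cancellation:
$$2\beta\langle G^t,U^t\rangle=\theta\|G^t\|^2-\theta\|G^{t+1}\|^2+\theta\|G^{t+1}-G^t\|^2+\mathcal O(\gamma^2\delta\|z^t\|e_{t-2}).$$
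The third term is $\mathcal O(\gamma^2\delta^2v_t^2)$. By Young's inequality, the fourth is at most $\gamma\mu\|z^t\|^2/16+C\Lambda e_{t-2}^2$. Thus the corrected distance $V_t=\|z^t\|^2+\theta\|G^t\|^2$ satisfies
$$V_{t+1}+r_t^2+\frac{\gamma\mu}{16}\|z^t\|^2+\mathbb 1_{\rm II}\frac{v_t^2}{16}\le V_t+C\gamma^2\delta^2v_t^2+C\Lambda e_{t-2}^2.$$
Sum over $2\le t\le n$. We have $V_{n+1}\ge\|z^n\|^2/4$. Both $V_2$ and the terms with $t\in\{0,1\}$ on the left of (10) are $\mathcal O(\|z^0\|^2)$. This proves (10). ∎

**Lemma 7.** *Let $W_t=\|z^t\|^2+(\Lambda L/\gamma)v_t^2$. Suppose that, for an absolute constant $C_1\ge1$ and every $z^0\in\mathcal Z$,*
$$\sup_t\|z^t\|^2+\gamma\mu\sum_{t\ge0}W_t\le C_1W_0.$$
*Then $\|z^t\|^2\lesssim\exp(-\gamma\mu t/C_1)\,W_0$.*

*Proof.* The hypothesis also applies to the run started at any iterate. Hence $H_t=\gamma\mu\sum_{j\ge t}W_j\le C_1W_t$, and
$$H_{t+1}=H_t-\gamma\mu W_t\le(1-\gamma\mu/C_1)H_t.$$
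Likewise, $\|z^t\|^2\le C_1W_j$ for every $j\le t$. Let $l=\lceil1/(\gamma\mu)\rceil$, so that $1\le\gamma\mu l\le2$. For $t\ge l$, averaging over $t-l\le j<t$ gives
$$\|z^t\|^2\le C_1H_{t-l}\le C_1^2\exp(-\gamma\mu(t-l)/C_1)\,W_0.$$
For $t<l$, the bound $\|z^t\|^2\le C_1W_0$ suffices. ∎

## Appendix B Convergence analysis

The implied constants of Appendix A do not depend on the constant $c$ in Theorems 1 and 3. We choose $c$ small relative to them.

### B.1 Proof of Theorem 1

**Case 1: $\delta^2\le\mu L$.** Here $\Gamma=\mu/\delta^2$. Taking $c\le1/8$ ensures $\eta\le\mu/L^2$, $\gamma\delta^2\le\mu/8$ and $\gamma\mu\le1$. The maps $I-\eta\mathbf F$ and $I-\eta F$ have squared Lipschitz constant at most $1-2\eta\mu+\eta^2L^2\le1-\eta\mu$.

Let $u_k$ be the centralized GDA iterates from $z$, so that $\|u_k\|\le\|z\|$. Compare the recursions
$$w_{k+1}=(I-\eta\mathbf F)(w_k)+\eta G(z),\qquad u_{k+1}=(I-\eta\mathbf F)(u_k)+\eta G(u_k).$$
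They give $\|w_{k+1}-u_{k+1}\|\le\|w_k-u_k\|+2\eta\delta\|z\|$. Since $Qu_k=0$, we get $\|Qw_k\|\le2\gamma\delta\|z\|$ for $k\le K$.

Expanding $\|w_{k+1}-\eta G(z)\|^2\le(1-\eta\mu)\|w_k\|^2$ now yields
$$\|w_{k+1}\|^2\le(1-\eta\mu)\|w_k\|^2+4\eta\gamma\delta^2\|z\|^2\le(1-\eta\mu)\|w_k\|^2+\frac{\eta\mu}2\|z\|^2.$$
Therefore $\|w_K\|^2\le\frac12(1+e^{-\gamma\mu})\|z\|^2\le(1-\gamma\mu/4)\|z\|^2$. Averaging and projection do not increase the norm, so the theorem follows in this case.

**Case 2: $\delta^2>\mu L$.** Here $\Gamma=(\mu/(\delta^2L^2))^{1/3}<1/L$. Thus
$$\tau\le c,\qquad\Lambda L^2\le c,\qquad\eta L^2\le c\mu,$$
and setting (I) applies. From $\mathcal V\le\tau^2\mathcal D$ we obtain
$$\gamma^2\delta^2\mathcal V\le\Lambda L^2\gamma\mu\mathcal D\le c\gamma\mu\mathcal D,\qquad\eta L\mathcal V\le c\gamma\mu\mathcal D.$$
Lemma 5 then gives
$$\mathcal E/L^2\lesssim\|z^0\|^2+\|z^n\|^2+\gamma\mu\mathcal D+\mathcal R.$$
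Insert these bounds into (10), using $\Lambda\mathcal E\le c\,\mathcal E/L^2$. For small $c$, all terms other than $\|z^0\|^2$ are absorbed on the left. Hence $\|z^n\|^2+\gamma\mu\mathcal D\lesssim\|z^0\|^2$ uniformly in $n$.

Finally, $\|z^t\|^2\le W_t\le(1+\Lambda L^2\tau)\|z^t\|^2\le2\|z^t\|^2$, so Lemma 7 completes the proof. ∎

### B.2 Proof of Theorem 3

Setting (II) applies, with $\mathcal R=0$, $\tau\le c$ and $\tau^5\kappa\le c$. We have $\Lambda L^2=\tau^3\kappa$ and $W_t=\|z^t\|^2+\tau^2\kappa v_t^2$. By Lemma 5,
$$\Lambda\mathcal E\lesssim\tau^2\kappa v_0^2+\tau^3\kappa v_n^2+\tau^5\kappa\mathcal V\le W_0+c\|z^n\|^2+c\mathcal V.$$
Also $\gamma^2\delta^2\mathcal V=\tau^2\mathcal V$. For small $c$, (10) becomes
$$\|z^n\|^2+\gamma\mu\mathcal D+\mathcal V\lesssim W_0.$$
Since $\gamma\mu\sum_{t\le n}W_t=\gamma\mu\mathcal D+\tau^3\mathcal V$, Lemma 7 applies. It remains to note that $W_0\le(1+\tau^4\kappa)\|z^0\|^2\le2\kappa^{1/5}\|z^0\|^2$. ∎

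## Appendix C Lower bounds

### C.1 The quadratic instances

All instances below are unconstrained and have $z^*=0$. We assume $\kappa\ge2$, identify $(x,y)$ with $x+\mathrm iy$, and write $a=\gamma\mu$.

For a real symmetric matrix $M$, the function $\frac{\mu'}2(\|x\|^2-\|y\|^2)-x^TMy$ has operator $z\mapsto(\mu'I+\mathrm iM)z$. In particular, every complex scalar $A$ with $\operatorname{Re}A\ge\mu$ and $|A|\le L$ defines an admissible agent.

Suppose $F_i(z)=A_iz$, and let $A_0$ be the average of the $A_i$. Then
$$z_{i,k+1}-z=(I-\eta A_i)(z_{i,k}-z)-\eta A_0z.$$
Summing the geometric series gives
$$\Phi_\beta=I-\beta\Big(\frac1m\sum_i\psi(\gamma A_i)\Big)\gamma A_0,\tag{11}$$
where
$$g(\zeta)=\Big(1-\frac\zeta K\Big)^K,\qquad\psi(\zeta)=\frac{1-g(\zeta)}\zeta=\sum_{j=1}^K\alpha_j(-\zeta)^{j-1},\qquad\alpha_j=\binom KjK^{-j}.$$
We have $0\le\alpha_j\le1/j!$, so all derivatives of $\psi$ are bounded by $e$ on the unit disk. For $K\ge4$ we also have $\alpha_4\ge1/256$.

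The main instance has two agents:
$$f_\pm(x,y)=\frac\mu2(\|x\|^2-\|y\|^2)-\frac1\gamma x^T\begin{pmatrix}\omega&\pm d\\ \pm d&\omega+\nu\end{pmatrix}y,\qquad 0<\omega,d\le\nu\le\frac{\min\{\tau,1\}}6.\tag{12}$$
Its operators have norm at most $\mu+3\nu/\gamma\le L$. Assumption 4 holds whenever $d\le\gamma\delta$.

**Lemma 8.** *Suppose $K\ge4$ and $a\le\omega$, and put $\zeta=a+\mathrm i\omega$. For instance (12), $\Phi_\beta$ acts on $\mathbb C\times\{0\}$ as multiplication by $1-\beta\zeta\Psi$, where*
$$\Psi=\psi(\zeta)+d^2\big(-\alpha_3+\mathrm i\alpha_4\nu+\mathcal O(\omega+\nu^2)\big).$$

*Proof.* Write $\gamma A_\pm=\zeta I+\mathrm iN_\pm$, where $N_\pm=\begin{pmatrix}0&\pm d\\ \pm d&\nu\end{pmatrix}$. The two matrices are conjugate by $\operatorname{diag}(1,-1)$. Thus the average of $\psi(\gamma A_\pm)$ is diagonal, as is $\gamma A_0=\operatorname{diag}(\zeta,\zeta+\mathrm i\nu)$. By (11), the multiplier is $1-\beta\zeta\Psi$ with
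$$\Psi=\psi(\gamma A_+)_{11}=\sum_{j\ge0}\frac{\psi^{(j)}(\zeta)}{j!}\,\mathrm i^j\,(N_+^j)_{11}.$$
For $j=1,2,3$, the entries $(N_+^j)_{11}$ equal $0$, $d^2$ and $d^2\nu$. For $j\ge4$ their modulus is at most $d^2(2\nu)^{j-2}$, because $N_+$ is symmetric, has norm at most $2\nu$, and has first column of norm $d$.

The claim follows from $\psi''(\zeta)/2=\alpha_3+\mathcal O(\omega)$ and $\psi'''(\zeta)/6=-\alpha_4+\mathcal O(\omega)$. ∎

In each case below, $\lambda$ denotes the multiplier of $\Phi_\beta$ on an invariant complex line. Starting on that line gives $\|z^t\|=|\lambda|^t\|z^0\|$.

### C.2 Proof of Theorem 2

We take $C_0\ge20$.

**Case 1: $\eta>2\mu/L^2$.** Use identical agents with $A=\mu+\mathrm i\sqrt{L^2-\mu^2}$. Then $|\lambda|^2=(1-2\eta\mu+\eta^2L^2)^K>1$.

In the remaining cases $\eta\le2\mu/L^2\le1/L$. The hypothesis $\eta\ge C_0\eta_*$ then forces $\gamma\ge C_0\Gamma$. Since $\Gamma\ge\mu/L^2$, it also forces $K\ge C_0/2\ge4$.

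**Case 2: $\gamma\delta\ge20$.** Use the scalars $A_1=\mu$ and $A_2=\delta$. We have $\psi(\gamma\delta)\ge0$ and
$$\gamma\psi(\gamma\mu)\ge\frac{1-e^{-\gamma\mu}}\mu\ge\frac12\min\{\gamma,1/\mu\}.$$
By (11), $1-\lambda\ge\min\{\gamma\delta,\chi\}/8>2$. Hence $\lambda<-1$.

**Case 3: $\gamma\delta<20$.** Use instance (12) with
$$\nu=c_1\min\{\tau,1\},\qquad\omega=c_1\nu,\qquad d=c_1\gamma\delta/20,$$
where $c_1\le1/6$ is small. These parameters are admissible. The inequality $\gamma\ge C_0\Gamma$ gives $\gamma\delta^2\min\{\tau,1\}^2\ge C_0\mu$, and so
$$d^2\omega\nu\ge c_1^5C_0a/400.$$
Once $c_1$ is fixed, choose $C_0$ so that $a\le d^2\omega\nu/1536$. In particular, $a\le\omega$.

We have $1-\zeta\psi(\zeta)=g(\zeta)$, $|g(\zeta)|\ge1-a$ and $1/g(\zeta)=1+\mathcal O(\omega)$. Lemma 8 gives
$$\frac\lambda{g(\zeta)}=1+d^2\zeta\big(\alpha_3-\mathrm i\alpha_4\nu+\mathcal O(\omega+\nu^2)\big).$$
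Since $\operatorname{Re}[\zeta(\alpha_3-\mathrm i\alpha_4\nu)]=a\alpha_3+\alpha_4\omega\nu$, a small enough $c_1$ yields
$$\operatorname{Re}\frac\lambda{g(\zeta)}\ge1+d^2\omega\Big(\frac\nu{256}-C(\omega+\nu^2)\Big)\ge1+\frac{d^2\omega\nu}{512}\ge1+3a.$$
Therefore $|\lambda|\ge(1-a)(1+3a)>1$. ∎

### C.3 Proof of Corollary 1

Let $R$ be the quantity in (2). Theorem 1 with $\eta=c\eta_*$ gives $N(\epsilon)\lesssim R\log(1/\epsilon)$.

For the lower bound, Theorem 2 excludes $\eta\ge C_0\eta_*$. If $\eta<C_0\eta_*$, then $\eta\mu\le C_0/\kappa^2\le1/2$. The instance $F_i(z)=\mu z$ gives
$$\|z^t\|^2=(1-\eta\mu)^{2Kt}\|z^0\|^2\ge e^{-4C_0t/R}\|z^0\|^2.$$
Hence $N(\epsilon)\ge R\log(1/\epsilon)/(4C_0)$. ∎

### C.4 Proof of Theorem 4

We choose $c_1$ small, then $C_2$ large, and then take $\kappa$ large.

**Case 1: $\tau\le C_2\kappa^{-1/5}$.** If $\beta\le3$, identical agents with $A=\mu$ give
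$$\lambda\ge1-\beta a\ge1-3C_2\kappa^{-6/5}.$$

If $\beta>3$, use identical agents with $A=\mu+\mathrm iL/2$, and put $\zeta=\gamma A$. Then
$$\operatorname{Re}(\zeta\psi(\zeta))\le a+\tau^2/8+C\tau^3,\qquad|\zeta\psi(\zeta)|^2\ge\tau^2/4-C\tau^3.$$
Since $\tau$ is small, $a=\tau/\kappa$ and $\beta>3$,
$$|\lambda|^2=|1-\beta\zeta\psi(\zeta)|^2\ge1-\frac{2\beta\tau}\kappa+\frac{\beta^2\tau^2}8\ge1-\frac8{\kappa^2}.$$

**Case 2: $C_2\kappa^{-1/5}<\tau<8\pi$.** Use instance (12) with $d=\nu=c_1\min\{\tau,1\}$ and $\omega=c_1\nu^3$. Our choice of constants gives
$$a=\frac\tau\kappa\le\max\Big\{C_2^{-5},\frac{8\pi}\kappa\Big\}\min\{\tau,1\}^6<\frac{\omega\nu^3}{1024}.$$
In particular, $a\le\omega$. By Lemma 8 and $\psi(\zeta)=1+\mathcal O(\omega)$,
$$|\Psi|\le2,\qquad\operatorname{Im}\Psi\ge\frac{\nu^3}{256}-C(\omega+\nu^4)\ge\frac{\nu^3}{512}.$$
Hence $\operatorname{Re}(\zeta\Psi)\le2a-\omega\nu^3/512<0$, and $\operatorname{Re}\lambda>1$ for every $\beta>0$.

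**Case 3: $\tau\ge8\pi$.** If $\beta>3$, identical agents with $A=L$ give $\lambda\le1-\beta(1-e^{-8\pi})<-1$.

If $\beta\le3$, give the two agents the scalars $A=\mu+\mathrm iu$ and $\bar A$, where $u\in[L/4,L/2]$. By (11),
$$\lambda=1-\frac{\beta\mu^2}{|A|^2}+\beta\mu\operatorname{Re}\frac{(1-\eta A)^K}A.$$
Since $\eta u\le1/2\le1-\eta\mu$, the argument of $1-\eta A$ decreases in $u$ at rate at least $\eta/2$. The argument of $1/A$ also decreases. As $u$ crosses its interval, the argument of $(1-\eta A)^K/A$ thus sweeps an angle of at least $\tau/8\ge\pi$. For some $u$ its real part is therefore nonnegative, and then $\lambda\ge1-48/\kappa^2$.

In every case $|\lambda|\ge1-C\kappa^{-6/5}$, which completes the proof. ∎
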